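# Past-present programs over dense time: loop formulas and the limits of decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logic programs with metric temporal operators are undecidable over the rationals under the stable model semantics. In classical metric temporal logic, decidability is recovered by forbidding punctual intervals. We determine when this remedy works for normal programs, in terms of the directions (past, future) in which timed operators take part in positive recursion. The existence of a stable model is decidable if there is no such direction, or if there is one and the timeline is bounded in that direction. It is undecidable in all other cases. In particular, non-punctual past-present programs are decidable when time has a first instant, but undecidable over the whole line. The classification holds for arbitrary signals over the rationals, and for finitely variable signals over the rationals or the reals. We also prove a Lin–Zhao theorem for finitely variable stable models of normal past-present programs on timelines with a first instant. It uses a second kind of loop formula, which has no counterpart in discrete time.

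## 1 Introduction

Many dynamic systems evolve in continuous time, and their descriptions involve both defaults and deadlines. Answer Set Programming handles defaults well, and Temporal Equilibrium Logic [3] extends it with temporal operators. Its metric versions [5, 9] add deadlines, but still view time as a sequence of states.

In discrete time, several classes of programs reduce to classical temporal logic through completion [8] and loop formulas [12, 15]. Examples are splittable programs [2], tight temporal programs [10] and the *past-present* programs of Cabalar, Diéguez, Laferrière and Schaub [7], whose bodies never mention the future. The reduction in [7] relies on one observation: if a model is not minimal, there is a first state where minimality fails, and a loop within that state is responsible. In dense time, no such state need exist.

Much less is known in that setting. Datalog with metric temporal operators (DatalogMTL) is decidable over the rationals [6], even with stratified negation [19]. With unrestricted negation, Wałęga et al. [20] proved it undecidable, already for rules that only propagate information forwards. They left the search for decidable fragments over the rationals open. Their reduction uses *punctual* intervals, as in "exactly one time unit ago". Punctuality also makes classical Metric Temporal Logic (MTL) undecidable, and Alur, Feder and Henzinger [4] showed that forbidding it restores decidability. It is natural to ask whether their theorem survives the passage to stable models.

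We answer this question for normal programs. Negation, constraints and recursion through untimed operators turn out to be harmless. What matters is the direction of the *timed* operators in positive recursion. For non-punctual programs, the existence of a stable model behaves as follows.

| Timed recursion through | $[0,\lambda]$ for some $\lambda$ | $[0,\infty)$ | whole line |
|---|---|---|---|
| neither direction | decidable | decidable | decidable |
| the past | decidable | decidable | undecidable |
| the future | decidable | undecidable | undecidable |
| both directions | undecidable | undecidable | undecidable |

The last entry of the second row holds even for programs with no future operator at all. So keeping the past independent of the future does not suffice: the past must also have a beginning. When it has one, we give explicit loop formulas that capture the finitely variable stable models of a past-present program in MTL.

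Our proofs borrow three ideas. Removing metric constraints by deforming the timeline comes from Hirshfeld and Rabinovich [13]. Summarising a prefix by a finite table is Shepherdson's construction for two-way automata [18]. Encodings whose errors must eventually stop were used for one-clock automata and MTL over infinite words [1, 16], where exact distances are available. We have to force exact distances by minimality alone.

Section 2 introduces the language and states the classification. Section 3 develops loop formulas. Sections 4 and 5 treat the decidable and undecidable cases, and Section 6 concludes. Proofs are in the appendix.

## 2 Metric programs over dense time

A *timeline* $\mathbb T$ is one of the sets $[0,\lambda]$ (with $\lambda>0$ rational), $[0,\infty)$ or $(-\infty,\infty)$ of rational numbers. *Formulas* over a finite alphabet $\mathcal A$ are given by

$$\varphi::=a\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf S_I\,\varphi\mid\blacksquare_I\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\square_I\varphi ,$$

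where $a\in\mathcal A$ and $I\subseteq(0,\infty)$ is a nonempty interval with endpoints in $\mathbb N\cup\{\infty\}$. Rational endpoints are obtained by scaling, and intervals containing $0$ by adding a disjunct or conjunct.

The operators $\mathsf S,\blacksquare$ have direction *past*, and $\mathsf U,\square$ have direction *future*. An operator is *untimed* if $I=(0,\infty)$, in which case we omit $I$, and *timed* otherwise. It is *punctual* if $I$ is a single point. We use the abbreviations

$$\top=\neg\bot,\qquad \blacklozenge_I\varphi=\top\,\mathsf S_I\,\varphi,\qquad \lozenge_I\varphi=\top\,\mathsf U_I\,\varphi,\qquad \bigcirc\varphi=\varphi\,\mathsf U\,\top .$$

Thus $\bigcirc\varphi$ says that $\varphi$ holds throughout some interval immediately after now.

A *signal* is a map $\mathbf T:\mathbb T\to2^{\mathcal A}$. Signals are ordered by pointwise inclusion. Satisfaction treats $\bot,\wedge,\vee$ as usual, and:

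1. $\langle\mathbf H,\mathbf T\rangle,t\models a$ iff $a\in\mathbf H(t)$.
2. $\langle\mathbf H,\mathbf T\rangle,t\models\neg\varphi$ iff $\langle\mathbf T,\mathbf T\rangle,t\not\models\varphi$.
3. $\langle\mathbf H,\mathbf T\rangle,t\models\varphi\,\mathsf S_I\,\psi$ iff, for some $t'\in\mathbb T$ with $t-t'\in I$, the pair satisfies $\psi$ at $t'$ and $\varphi$ throughout $(t',t)$.
4. $\langle\mathbf H,\mathbf T\rangle,t\models\blacksquare_I\varphi$ iff the pair satisfies $\varphi$ at every $t'\in\mathbb T$ with $t-t'\in I$.
5. $\mathsf U_I$ and $\square_I$ are the mirror images of $\mathsf S_I$ and $\blacksquare_I$.

Satisfaction is monotone in $\mathbf H$. We write $\mathbf T,t\models\varphi$ when $\mathbf H=\mathbf T$. This is classical MTL, where $\varphi\to\psi$ stands for $\neg\varphi\vee\psi$.

**Definition 1 (Program, stable model).** A (normal) *program* is a finite set of rules $h\leftarrow B$, where $h$ is an atom or $\bot$ and $B$ is a formula. It is *past-present* if it has no future operator, and *non-punctual* if it has no punctual operator.

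A signal $\mathbf T$ is a *model* if $B\to h$ holds at all times, for every rule. A signal $\mathbf H$ is *$\mathbf T$-closed* if $\langle\mathbf H,\mathbf T\rangle,t\models B$ implies $a\in\mathbf H(t)$, for every $t$ and every rule $a\leftarrow B$ with $a\in\mathcal A$. A model $\mathbf T$ is *stable* if it is the least $\mathbf T$-closed signal.

This is the equilibrium semantics used in [7, 20]. We follow [20] in the choice of operators and in excluding disjunctive heads.

A signal is *finitely variable* if every bounded part of $\mathbb T$ contains finitely many points between which the signal is constant. We consider three *settings*: arbitrary stable models over the rationals, finitely variable ones over the rationals, and finitely variable ones over the corresponding real timelines. In all three, $\mathbf H$ ranges over arbitrary signals.

The *dependency graph* has an edge from $a$ to $b$ if $b$ occurs outside the scope of negation in the body of a rule with head $a$. Its strongly connected components are simply called *components*.

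**Definition 2 (Directions of a component).** Let $C$ be a component. An occurrence of a subformula in the body of a rule with head in $C$ is *recursive* if it contains an occurrence of an atom of $C$ that is not in the scope of any negation of that body. The *directions* of $C$ are those of the timed main operators of its recursive subformulas.

For example, let $P_1$ be the program

$$\begin{aligned}
smoke&\leftarrow\neg\neg smoke, & alarm&\leftarrow smoke,\\
reset&\leftarrow\neg\neg reset, & alarm&\leftarrow\blacklozenge_{(0,1)}alarm\wedge\neg reset .
\end{aligned}$$

The rules on the left choose $smoke$ and $reset$ freely. Those on the right say that smoke starts an alarm, which keeps itself going unless it is reset. The component $\{alarm\}$ has direction past, and the other components have none.

The *consistency problem* asks whether a given program has a stable model. For bounded timelines, it asks whether this is so for some $\lambda$.

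**Theorem 1.** Fix one of the three settings, one of the three kinds of timeline, and $D\subseteq\{\text{past},\text{future}\}$. Consistency of non-punctual programs whose components have all their directions in $D$ is decidable iff $|D|\le1$ and the timeline is bounded in every direction of $D$.

## 3 Loop formulas in dense time

A *loop* is a nonempty set of atoms that induces a strongly connected subgraph of the dependency graph. As in [7, Section 5] and [12], singletons count as loops, so completion needs no separate treatment.

Consider the signal for $P_1$ on $[0,\infty)$ in which $alarm$ holds exactly on $(2,\infty)$ and nothing else ever holds. Each occurrence of $alarm$ is supported by a strictly earlier one, so no reasoning within a single instant can reject it. Yet it is not stable. We must also ask for support *immediately after* each instant.

**Definition 3 (Supporting transformations).** Let $L\subseteq\mathcal A$ and let $\varphi$ have no future operators. The formula $S_L(\varphi)$ replaces by $\bot$ each occurrence of an atom of $L$ that is outside the scope of negation and of temporal operators. The transformation $S^+_L$ commutes with $\bot,\wedge,\vee$ and satisfies

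$$\begin{aligned}
S_L^+(a)&=\bot\ \text{ if } a\in L,\quad \bigcirc a\ \text{ otherwise},\\
S_L^+(\neg\varphi)&=\bigcirc\neg\varphi,\\
S_L^+(\blacksquare_I\varphi)&=\begin{cases}\bigcirc\blacksquare_I\varphi&\text{if }\inf I>0,\\ S_L^+(\varphi)\wedge\bigcirc\blacksquare_I\varphi&\text{if }\inf I=0,\end{cases}\\
S_L^+(\varphi\,\mathsf S_I\,\psi)&=\begin{cases}S_L^+(\varphi)\wedge\bigcirc(\varphi\,\mathsf S_I\,\psi)&\text{if }\inf I>0,\\ S_L^+(\varphi)\wedge\big(S_L^+(\psi)\vee\psi\vee(\varphi\wedge(\varphi\,\mathsf S_{(0,\sup I)}\,\psi))\big)&\text{if }\inf I=0.\end{cases}
\end{aligned}$$

**Definition 4 (Loop formulas).** For a past-present program $P$, the set $LF(P)$ contains two formulas for each loop $L$:

$$\bigvee_{a\in L}a\ \to\bigvee_{(h\leftarrow B)\in P,\ h\in L}S_L(B),\qquad\qquad \bigvee_{a\in L}\bigcirc a\ \to\bigvee_{(h\leftarrow B)\in P,\ h\in L}S^+_L(B).$$

The first formula is the analogue of the loop formula of [7]. The second is specific to dense time.

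**Theorem 2.** Let $P$ be a past-present program, and let $\mathbf T$ be a finitely variable signal on a rational or real timeline with a first instant. Then $\mathbf T$ is a stable model of $P$ iff it is a model of $P$ and satisfies $LF(P)$ at all times.

Punctual operators are allowed here. The translation adds no atoms, and it is non-punctual whenever $P$ is. For $P_1$ and $L=\{alarm\}$, the two formulas amount to

$$\begin{aligned}
alarm&\to smoke\vee(\blacklozenge_{(0,1)}alarm\wedge\neg reset),\\
\bigcirc alarm&\to\bigcirc smoke\vee\big((alarm\vee\blacklozenge_{(0,1)}alarm)\wedge\bigcirc\neg reset\big).
\end{aligned}$$

The spontaneous alarm above satisfies the first and violates the second at time $2$.

## 4 Decidable classes

The next result goes beyond past-present programs and does not assume finite variability.

**Theorem 3.** In each setting and for each kind of timeline, consistency is decidable for non-punctual programs in which every component has either no direction, or a single direction in which the timeline is bounded.

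Different components may have different directions. Untimed recursion may go both ways, and timed operators outside recursion need only be non-punctual.

The proof cuts time into unit cells. A non-punctual operator passes only finitely many cuts from one cell to the next, and conditions of this kind reduce to the monadic theory of the rational order. The difficulty is minimality, which quantifies over all smaller signals, each with its own cuts. When timed recursion points to the past, however, only finitely many bits travel backwards across a cell boundary. If there is a first cell, one least prefix for each value of these bits can be described by induction, and the cuts of these prefixes suffice.

Theorem 3 applies to DatalogMTL with negation after grounding. A rule with head $\square_Ih$ and body $B$ becomes $h\leftarrow\blacklozenge_IB$, and symmetrically for $\blacksquare_Ih$. Facts and queries can refer to a marker for time $0$, using one non-punctual, non-recursive diamond for each endpoint. Hence fact entailment is decidable under the same conditions.

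## 5 Undecidable classes

A *tile* is a unit square with four coloured sides, and adjacent tiles must agree on their common side. It is undecidable whether a given finite set $\Theta$ of tiles can tile some nonempty rectangle with an all-white border. This follows from the usual encoding of halting computations [11]; see also [21].

Both reductions share a program $G_\Theta$ that guesses rows of tiles. It has the rule $a\leftarrow\neg\neg a$ for each tile $a\in\Theta$ and for each of the atoms $\mathit{first},\mathit{last},\mathit{base}$. Let $e$ be the disjunction of all tiles, and call a point where $e$ holds an *event*. Write

$$\mathsf N\varphi=\neg e\,\mathsf U\,(e\wedge\varphi),\qquad [I,\gamma]\varphi=\square_I(\neg\gamma\vee\varphi),\qquad [I,\gamma]^-\varphi=\blacksquare_I(\neg\gamma\vee\varphi).$$

So $\mathsf N\varphi$ says that $\varphi$ holds at the next event. To *require* $\varphi$ is to add the rule $\bot\leftarrow\neg\varphi$. The program $G_\Theta$ contains $f\leftarrow \mathit{last}\vee\mathsf Nf$ and requires the following.

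- At most one tile holds. The atoms $\mathit{first}$, $\mathit{last}$ and $\mathit{base}$ imply a tile whose left, right and bottom side, respectively, is white.
- $\tau\wedge\neg \mathit{last}\to\mathsf N\rho_\tau$ for each tile $\tau$, where $\rho_\tau$ is the disjunction of the tiles that fit to its right.
- $\mathit{base}\wedge\neg \mathit{last}\to\mathsf N\,\mathit{base}$.
- $\mathit{first}\to f\wedge(\mathit{last}\vee\lozenge_{(0,1)}\mathit{last})\wedge\square_{[1,3)}\neg e$.
- $\mathit{first}\to\square_{(0,3)}\neg \mathit{first}\wedge(\lozenge \mathit{first}\to\lozenge_{(0,3]}\mathit{first})$.

Rows are thus finite, last less than one time unit, and start three units apart. Nothing yet relates the contents of consecutive rows.

A *label* is a formula $\tau\wedge \mathit{last}$ or $\tau\wedge\neg \mathit{last}$. For a label $\ell$, let $\mathit{bad}_\ell$ be the disjunction of the labels whose tile does not fit on top of that of $\ell$, or which disagree with $\ell$ on $\mathit{last}$.

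### 5.1 Recursion towards an unbounded end

The program $Q_\Theta$ extends $G_\Theta$ with freely chosen atoms $g^-,g^+$ and the rules

$$\begin{aligned}
r&\leftarrow[(3,4),\,e\vee g^+]\,r,\\
u&\leftarrow[(2,3),\,g^-]\,v,\\
v&\leftarrow[(2,3],\,g^-]\,v\ \wedge\ \mathsf Nw,\\
w&\leftarrow\bigwedge_\ell\big(\neg\ell\vee[(2,3],\,\mathit{bad}_\ell]\,u\big)\ \wedge\ \big(\mathit{last}\vee\mathsf N\,[(2,3),e]\,[(2,3),e]\,u\big).
\end{aligned}$$

It also requires

$$\lozenge(\mathit{first}\wedge \mathit{base}),\qquad e\to r\wedge u\wedge\bigcirc g^+,\qquad \mathsf N\top\to\neg e\,\mathsf U\,\big(\neg e\wedge((g^-\wedge\neg e)\,\mathsf U\,e)\big).$$

The atoms $g^-$ and $g^+$ mark small neighbourhoods before and after events. In the intended model, these neighbourhoods shrink to length zero as time goes on.

A chain of dependencies can follow a column of events through such neighbourhoods for any finite number of rows, provided it starts close enough to the column. It cannot do so forever. An error in the tiling lets it start afresh in the same column, so infinitely many errors in one column produce an infinite chain, which stability forbids.

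**Theorem 4.** In each setting, consistency is undecidable for

1. non-punctual programs without past operators, over $[0,\infty)$ or the whole line;
2. non-punctual past-present programs over the whole line.

Satisfiability of non-punctual MTL is a special case of Theorem 3. Therefore, over the whole line, no computable translation of non-punctual past-present programs into non-punctual MTL preserves consistency, even with auxiliary atoms. The first instant in Theorem 2 is essential.

### 5.2 Recursion in both directions

With both directions available, a single error can create a cycle of dependencies. Let $\mathsf M\varphi=[(2,3),e]\varphi\wedge[(3,4),e]^-\varphi$. The program $R_\Theta$ extends $G_\Theta$ with the rule

$$w\leftarrow\bigwedge_\ell\big(\neg\ell\vee[(2,3],\,\mathit{bad}_\ell]\,[[3,4),\,e]^-\,w\big)\ \wedge\ (\mathit{last}\vee\mathsf N\mathsf M\mathsf Mw),$$

and requires $e\to w$ and $\neg\blacklozenge\top\to\lozenge(\mathit{first}\wedge \mathit{base}\wedge\lozenge(\mathit{first}\wedge \mathit{base}))$.

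**Theorem 5.** In each setting, it is undecidable whether a non-punctual program has a stable model over some timeline $[0,\lambda]$.

Theorems 3, 4 and 5 together prove Theorem 1.

## 6 Conclusion

We have classified non-punctual normal programs over dense time by the directions of their timed recursion. Forbidding punctuality restores decidability exactly when such recursion is absent or runs one way towards an end of the timeline. For past-present programs with a first instant, the Lin–Zhao theorem also survives on finitely variable signals, once loop formulas are imposed both at each instant and immediately after it.

We have not determined the complexity of the decidable cases. Disjunctive heads remain to be studied, as does decidability for arbitrary signals over the reals.

## A Proofs

We identify a signal with the set of pairs $(a,t)$ that it makes true. A set $U$ of such pairs is *unfounded* for $\mathbf T$ if, for each $(a,t)\in U$, every rule with head $a$ has a false body at $t$ in $\langle\mathbf T\setminus U,\mathbf T\rangle$.

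**Lemma 1.** A stable model is disjoint from each of its unfounded sets.

*Proof.* Suppose that the body of $a\leftarrow B$ holds at $t$ in $\langle\mathbf T\setminus U,\mathbf T\rangle$. Then $(a,t)\notin U$, and $(a,t)\in\mathbf T$ by monotonicity. So $\mathbf T\setminus U$ is $\mathbf T$-closed, and therefore equals $\mathbf T$. ∎

### A.1 Loop formulas

We use the standard fact that formulas have finitely variable truth sets on finitely variable signals.

**Lemma 2.** Let $\mathbf T$ be finitely variable and let $\varphi$ have no future operators.

(a) If $\mathbf H=\mathbf T$ before $x$ and $\mathbf H(x)=\mathbf T(x)\setminus L$, then $\langle\mathbf H,\mathbf T\rangle,x\models\varphi$ iff $\mathbf T,x\models S_L(\varphi)$.

(b) Suppose that $\mathbf H=\mathbf T$ up to and including $x$, and that $\mathbf H(t)=\mathbf T(t)\setminus L$ on a nonempty interval $(x,y)$. Then, for all $t>x$ close enough to $x$, we have $\langle\mathbf H,\mathbf T\rangle,t\models\varphi$ iff $\mathbf T,x\models S_L^+(\varphi)$.

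*Proof.* Part (a) holds because temporal operators only inspect strictly earlier points.

For (b), we use induction on $\varphi$. Take $t<x+1$ so close to $x$ that every subformula has a constant value on $(x,t]$, both in $\langle\mathbf H,\mathbf T\rangle$ and in $\mathbf T$. Up to $x$, the two evaluations agree. Atoms and Boolean connectives are immediate.

The formula $\blacksquare_I\varphi$ inspects points up to $x$ and, exactly when $\inf I=0$, the interval $(x,t)$. Truth on that interval in $\langle\mathbf H,\mathbf T\rangle$ implies truth in $\mathbf T$. This gives both clauses for $\blacksquare_I$.

The formula $\varphi\,\mathsf S_I\,\psi$ needs $\varphi$ just before $t$, which is expressed by $S_L^+(\varphi)$. Assume that this holds. If $\inf I>0$, every witness precedes $x$, so the two evaluations have the same witnesses. If $\inf I=0$, a witness lies in $(x,t)$, at $x$, or before $x$. For $t$ close enough to $x$, these three cases are expressed by $S^+_L(\psi)$, by $\psi$, and by $\varphi\wedge(\varphi\,\mathsf S_{(0,\sup I)}\,\psi)$. ∎

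**Proof of Theorem 2.** Let $\mathbf T$ be stable. If the first formula of a loop $L$ fails at $x$, then $L\times\{x\}$ meets $\mathbf T$ and is unfounded by Lemma 2(a). If the second fails, the same holds for $L\times(x,y)$ with $y$ close enough to $x$, by Lemma 2(b). Both cases contradict Lemma 1.

Conversely, let $\mathbf T$ be a model whose least closed signal $\mathbf H\le\mathbf T$ differs from it at some $t_0$. Since bodies have no future operators, the restriction of $\mathbf H$ to $[0,t_0]$ is the least closed signal for the restriction of $\mathbf T$.

Let $Z$ consist of all numbers congruent modulo $1$ to $0$, to $t_0$, or to a point of $[0,t_0]$ where $\mathbf T$ changes. It divides $[0,t_0]$ into finitely many *pieces*, each a point or an open interval. Any point of an open piece can be sent to any other by an increasing bijection of the line that fixes $Z$ and commutes with $t\mapsto t+1$. Such a bijection preserves $\mathbf T$ on $[0,t_0]$ and all relations $t-t'\in I$, so it preserves $\mathbf H$ there. Hence $\mathbf H$ is constant on each piece.

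Take the first piece on which $\mathbf H\ne\mathbf T$. Let $x$ be its left endpoint and $L_0$ the set of missing atoms. Every rule with head in $L_0$ has a false body on this piece in $\langle\mathbf H,\mathbf T\rangle$.

Let $L$ be a strongly connected component of the subgraph induced by $L_0$ with no edge to $L_0\setminus L$. For rules with head in $L$, we have $S_L(B)=S_{L_0}(B)$ and $S^+_L(B)=S^+_{L_0}(B)$. By Lemma 2, the first loop formula of $L$ fails at $x$ if the piece is a point, and the second fails otherwise. ∎

### A.2 Decidability

We first treat arbitrary rational signals. *Cell* $n$ is the interval $[n,n+1)$. *Definable* means definable in monadic second-order logic over $(\mathbb Q,<,\mathbb Z)$, where $\mathbb Z$ is a unary predicate.

The monadic second-order theory of $(\mathbb Q,<)$ is decidable [17]. So is that of $(\mathbb Q,<,\mathbb Z)$: the images of $\mathbb Z$ under order automorphisms are exactly the sets that are unbounded on both sides and finite in every bounded interval, and this property is expressible.

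A set is *simple* if its intersection with each $(n,n+1)$ is an initial or final segment of that interval. A relation between subsets of $\mathbb Q$ is *tame* if it is given by a formula

$$\exists\bar X\ \Big(\theta\wedge\bigwedge_{j=1}^k\big(X_j\text{ is simple and }X'_j=X_j+1\big)\Big),$$

where $\theta$ is definable and $\bar X$ includes the $X_j$ and $X_j'$. Tame relations are closed under conjunction and existential quantification. All constructions below are effective.

**Lemma 3.** It is decidable whether a tame relation is nonempty.

*Proof.* A tuple of $k$ simple sets colours a cell with at most $k+2$ maximal convex monochromatic pieces. Each piece is a point or a countable dense order. By Cantor's theorem, the latter is determined up to isomorphism by which endpoints it has. So there are finitely many isomorphism types of coloured cells, and each is definable.

Replace the shift equations by the following definable condition: all $X_j,X_j'$ are simple and, for each $n$, cell $n$ coloured by $(X_j)_j$ is isomorphic to cell $n+1$ coloured by $(X'_j)_j$. The shift equations imply this condition.

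Conversely, suppose that the new formula is satisfied. The union of the cell isomorphisms is an order automorphism $\alpha$ of $\mathbb Q$ with $\alpha(X_j)=X'_j$. Define $\pi(\alpha^n(t))=t+n$ for $t\in[0,1)$ and $n\in\mathbb Z$. Then $\pi$ is an automorphism of $(\mathbb Q,<,\mathbb Z)$, and $\pi(\alpha(t))=\pi(t)+1$ for all $t$. Applying $\pi$ to all sets preserves $\theta$ and simplicity, and makes the shift equations true. ∎

**Lemma 4.** For every non-punctual operator, the relation between the truth sets of its arguments and its own truth set over $\mathbb Q$ is tame.

*Proof.* By reflection and complementation, it suffices to treat $X\,\mathsf S_I\,Y$. Let $c$ be the largest finite endpoint of $I$. For $j\ge1$ and $t$ in cell $n$, put $t\in E_j$ if some $t'\in Y$ in cell $n-j$ satisfies $t-t'\in I$ and $(t',n)\subseteq X$. Let $E_\infty=\bigcup_{j>c}E_j$. Then $X\,\mathsf S_I\,Y$ holds at $t$ iff

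- $\inf I=0$ and some $t'\in Y\cap[n,t)$ satisfies $(t',t)\subseteq X$, or
- $[n,t)\subseteq X$ and $t\in E_1\cup\dots\cup E_c\cup E_\infty$.

For $s$ in cell $m$, put $s\in G_j$ if some $t'\in Y$ in the same cell satisfies $s+j-t'\in I$ and $(t',m+1)\subseteq X$. The interval $I$ has integer endpoints and is not a point. Hence, for fixed $j$, the condition $s+j-t'\in I$ is equivalent to one of

$$\text{true},\quad\text{false},\quad t'<s,\quad t'\le s,\quad t'>s,\quad t'\ge s.$$

So $G_j$ is definable from $X,Y$, and it is either an initial segment in every cell or a final segment in every cell.

Let $F$ be the union of the cells contained in $X$, and set

$$G_{j,1}=G_j+1,\qquad G_{j,i+1}=(G_{j,i}\cap F)+1 .\tag{1}$$

These equations shift only simple sets, and $E_j=G_{j,j}$. For $j>c$, the distance condition is always true if $I$ is unbounded and always false otherwise. Thus $E_\infty$ is definable from $X,Y$, which proves the lemma.

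For later use, note that $E_\infty$ is a union of cells and satisfies

$$E_\infty=E_{c+1}\cup\big((E_\infty\cap F)+1\big).\tag{2}$$

∎

Call $\mathbf H$ *$(\mathbf T,C)$-closed* if it agrees with $\mathbf T$ on atoms outside $C$ and satisfies the closure condition for the rules with head in $C$. The next lemma is a form of splitting [14].

**Lemma 5.** A model $\mathbf T$ is stable iff it is the least $(\mathbf T,C)$-closed signal for every component $C$.

*Proof.* The least $(\mathbf T,C)$-closed signal is below $\mathbf T$, and is $\mathbf T$-closed by monotonicity. So it equals $\mathbf T$ if $\mathbf T$ is stable.

Conversely, let $\mathbf H<\mathbf T$ be $\mathbf T$-closed. Choose a component $C$ on which they differ, such that they agree on all other components reachable from $C$. The signal equal to $\mathbf H$ on $C$ and to $\mathbf T$ elsewhere is $(\mathbf T,C)$-closed and smaller than $\mathbf T$. ∎

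From now on we evaluate formulas over $\mathbb Q$, with $\mathbb T$ as a set parameter. To do so, conjoin $\mathbb T$ to every body and to the second argument of every $\mathsf S$ and $\mathsf U$, and add the complement of $\mathbb T$ as a disjunct under every box.

**Lemma 6.** Suppose that a component $C$ of a non-punctual program has only the direction past, and that $\mathbb T$ is bounded below. Then "$\mathbf T$ is the least $(\mathbf T,C)$-closed signal" is a tame relation in $\mathbb T$ and $\mathbf T$.

*Proof.* Number the cells so that cell $0$ is the first that meets $\mathbb T$. The maximal non-recursive subformulas are evaluated in $\mathbf T$. By Lemma 4, we may use their truth sets as parameters.

*Step 1: a system of inclusions.* Introduce an unknown subset of $[0,\infty)$ for each atom of $C$ and each recursive subformula. For each recursive $\mathsf S_I$, also introduce unknowns for $F$, $G_j$, $G_{j,i}$ ($i\le j\le c+1$) and $E_\infty$. A recursive $\blacksquare_IY$ is the complement of $\top\,\mathsf S_I\,\overline Y$, and for it we use the complements of these auxiliary sets in $[0,\infty)$. On complements, the shift becomes $X\mapsto(X+1)\cup[0,1)$.

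Write the rules and all defining equations, including (1) and (2), as inclusions "unknown $\supseteq$ right-hand side". All right-hand sides are monotone.

The intended argument of each shift is an initial segment in every cell, or a final segment in every cell. Replace the argument by its downward or upward closure within cells, respectively. This preserves monotonicity and the intended values. Let $\sigma$ collect these closed arguments, which are now simple whatever the values of the unknowns.

For fixed atoms, the intended values form the least solution of the remaining inclusions. This follows by induction on subformulas and, for (2), on cells. Hence the atoms in the least solution of the whole system form the least $(\mathbf T,C)$-closed signal.

Recursive future operators are untimed. For each $X\,\mathsf U\,Y$ among them, record at boundary $n$ whether some $t'\ge n$ in $Y$ satisfies $[n,t')\subseteq X$. For each $\square Y$, record whether $[n,\infty)\subseteq Y$.

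Write $Z$ for the tuple of unknowns, $Z_n$ for its restriction to cell $n$, and $\beta_n(Z)\in\{0,1\}^k$ for these bits. They depend only on $Z_n,Z_{n+1},\dots$, and satisfy $\beta_n(Z)=\gamma_n(Z_n,\beta_{n+1}(Z))$ for a suitable map $\gamma_n$. The system now has the form

$$Z_n\supseteq\Psi_n\big(Z_n,\ \sigma(Z_{n-1})+1,\ \beta_{n+1}(Z)\big)\qquad(n\ge0),\tag{3}$$

where the second argument is empty for $n=0$. The maps $\Psi_n,\gamma_n,\beta_n,\sigma$ are monotone and uniformly definable from the parameters.

*Step 2: tables.* For $b\in\{0,1\}^k$, an *$(n,b)$-solution* is a sequence $Z_0,\dots,Z_n$ that satisfies (3) in cells $0,\dots,n$, using the bits $b_{n+1}=b$ and $b_i=\gamma_i(Z_i,b_{i+1})$. By monotonicity there is a least one, $M(n,b)$. Let $V^b_n$ be its last entry, and let $M(-1,b)$ be the empty sequence.

We claim that $V_n^b$ is the least tuple $Y$ on cell $n$ such that

$$Y\supseteq\Psi_n\big(Y,\ \sigma(V_{n-1}^{\gamma_n(Y,b)})+1,\ b\big).\tag{4}$$

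If $Y$ satisfies (4), then $M(n-1,\gamma_n(Y,b))$ followed by $Y$ is an $(n,b)$-solution, so $V^b_n\subseteq Y$. Conversely, $M(n,b)$ without its last entry is an $(n-1,\gamma_n(V_n^b,b))$-solution, and so contains the least one. By monotonicity, $V^b_n$ satisfies (4).

*Step 3: using the tables.* We claim that (3) has the same least solution as

$$Z_n\supseteq\Psi_n\big(Z_n,\ \sigma(V_{n-1}^{\beta_n(Z)})+1,\ \beta_{n+1}(Z)\big)\qquad(n\ge0).\tag{5}$$

A solution of (3) has $Z_{n-1}\supseteq V_{n-1}^{\beta_n(Z)}$, so it satisfies (5).

Conversely, let $Z$ satisfy (5), and put $b_n=\beta_n(Z)$. Let $K^n$ be $M(n,b_{n+1})$ followed by $Z_{n+1},Z_{n+2},\dots$, so that $K^{-1}=Z$. By (5), $M(n-1,b_n)$ followed by $Z_n$ is an $(n,b_{n+1})$-solution. Hence $K^n\subseteq K^{n-1}$. Moreover, $\beta_{n+1}(K^n)=b_{n+1}$, so $K^n$ satisfies (3) in cells $0,\dots,n$. By monotonicity, $\bigcap_nK^n$ satisfies (3) in every cell, and it is contained in $Z$. This proves the claim.

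*Step 4: the tame formula.* For each of the finitely many $b$, existentially quantify the tuple $V^b=\bigcup_nV_n^b$ and the shifted simple sets $\sigma(V^b)+1$. With these available, the characterisation of $V_n^b$ by (4) is definable. By induction on $n$, it forces the tables to have their true values. System (5) shifts no unknown, so its least solution is definable too. It remains to state that the atoms of this solution agree with $\mathbf T$. ∎

**Proof of Theorem 3.** Up to an integer translation, each kind of timeline is a definable class of sets. By Lemma 4, being a model is tame. Consider the condition of Lemma 5 for a component $C$.

- If $C$ has no direction, all its recursive operators are untimed. The condition is then definable from the truth sets of the non-recursive subformulas.
- If $C$ has one direction, the condition is tame by Lemma 6 or its mirror image. Tameness is invariant under reflection.

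So being a stable model is tame, and Lemma 3 decides consistency. Finite variability is definable, which settles the second setting as well.

Over the reals, let all set quantifiers range over finitely variable sets. We check that the formula above remains correct. Truth sets in a finitely variable $\mathbf T$ are finitely variable, and so are simple sets. The other sets in the formula are least solutions: those of (4), of (5), and of the components without direction. Each is invariant under all order automorphisms that fix the integers and the points where its parameters change. It is therefore finitely variable, and restricting the quantifiers does not alter it.

The proof of Lemma 3 applies to real cells as well. Finally, $(\mathbb R,<,\mathbb Z)$ and $(\mathbb Q,<,\mathbb Z)$ satisfy the same sentences under finitely variable quantification. Indeed, a tuple of such sets is described by its sequence of coloured points and open intervals, and any refinement of this sequence in one structure can be copied in the other. ∎

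### A.3 Undecidability

Let $\mathbf T$ be a stable model of $Q_\Theta$ or $R_\Theta$. From a point satisfying $\mathit{first}$, follow consecutive events until $\mathit{last}$ holds. This process ends, since otherwise the occurrences of $f$ at these events would form an unfounded set. Call the resulting sequence a *row*. It spans less than one time unit, matches horizontally, and has white left and right sides. If it starts with $\mathit{base}$, its bottom is white and we call it a *base row*.

Fix a row starting at $x$. The rows from there on start at the times $x+3n$, and we number them by $n$. Write $z(k,n)$ for the $k$th event of row $n$, and $p(k,n)=z(k,n)-x-3n\in[0,1)$ for its *phase*.

In the other direction, a tiled rectangle with $m$ columns gives an *intended signal*. Stack copies of the rectangle, which is possible because white matches white. Place tile $k$ of row $n\ge0$ at time $3n+k/(m+1)$. Let $\mathit{first}$, $\mathit{last}$ and $\mathit{base}$ mark the first column, the last column and the bottom row of each copy. Around each event $z$ of row $n$, let $g^-$ hold on $(z-\varepsilon_n,z)$ and $g^+$ on $(z,z+\varepsilon_n)$, where

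$$\varepsilon_n=\frac1{(m+1)(n+3)} .$$

We say that all these points belong to the column of $z$, and measure their phases from $3n$. Between such points:

- a forward move of length in $(2,3]$ goes to the next row and does not increase the phase;
- a backward move of length in $[3,4)$ goes to the previous row and does not increase the phase;
- either move strictly decreases the phase unless its length is $3$;
- a forward move of length in $(3,4)$ goes to the next row and strictly increases the phase.

Give the remaining atoms their least fixpoint values. Their rules negate only freely chosen atoms, so the signal is stable as soon as it meets the requirements.

**Proof of Theorem 4.** We show that $Q_\Theta$ has a stable model, over $[0,\infty)$ or the whole line, iff $\Theta$ tiles a rectangle with a white border. The model constructed is finitely variable, so this covers all three settings. Part 2 then follows by reflection.

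*From a tiling to a stable model.* Take the intended signal with infinitely many rows. Clearly $f$ holds everywhere. It suffices to show that $r,u,v,w$ do too, since the other requirements are immediate.

If $r$ fails somewhere, it fails along an infinite sequence of points satisfying $e\vee g^+$, with strictly increasing phases. The sequence eventually stays in one column. Its distance to the events of that column is then positive and increasing, which contradicts $\varepsilon_n\to0$.

Likewise, there is no infinite sequence of $g^-$-points in consecutive rows with non-increasing phases. Hence, if $v$ fails at a $g^-$-point, then $w$ fails at an event in the same or an earlier column. So if $u$ fails at an event of column $k$, then $w$ fails at an event of some column $k'\le k$.

If the first conjunct in the rule for $w$ fails there, then $u$ fails at a bad event of the next row. This event lies in a column before $k'$, because the event of column $k'$ is not bad. If the second conjunct fails, then $\mathsf N$ leads to column $k'+1$, and each of the two following moves loses at least one column. Again $u$ fails in a column before $k'$.

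Thus $u$ cannot fail at any event. A failure of $u$, $v$ or $w$ at any other point would lead to such a failure, so these atoms hold everywhere.

*From a stable model to a tiling.* There are infinitely many rows, and infinitely many are base rows. Every event of a row $n\ge1$ has an event-free left neighbourhood satisfying $g^-$, and a right neighbourhood satisfying $g^+$.

**Claim 1.** If we pick one event from each row $n\ge N$ with non-decreasing phases, then the phases are eventually constant.

Otherwise, each phase is repeated only finitely often. Within each block of equal phases, move all points but the first slightly to the right. Do so inside their $g^+$-neighbourhoods and below the next phase, in such a way that all phases become strictly increasing. Consecutive points are then at distances in $(3,4)$, so the occurrences of $r$ at these points form an unfounded set. The first point is an event, where $r$ is required. This contradicts Lemma 1.

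Call column $k$ *straight* if there is $N$ such that $p(k,n)$ exists and has the same value for all $n\ge N$. For such a column, call a row $n\ge N$ *faulty* if

(i) the label of $z(k,n+1)$ is bad for that of $z(k,n)$, or

(ii) both $p(k+1,n)$ and $p(k+1,n+1)$ exist, and the second is smaller.

**Claim 2.** A straight column has only finitely many faulty rows.

Suppose not. For each $j\ge N$, choose a faulty row $n>j$. Choose $\delta\in(0,1)$ so that $g^-\wedge\neg e$ holds on $[z(k,i)-\delta,\,z(k,i))$ for all $j<i\le n$. Let $U$ collect, over all $j\geq N$, the pairs

$$(u,z(k,j)),\qquad (v,z(k,i)-\delta)\ \text{ for } j<i\le n,\qquad (w,z(k,n)).$$

We check that each pair needs another member of $U$ for its body to hold.

- The pair with $u$ needs the first pair with $v$, at distance $3-\delta$.
- Each pair with $v$ needs the next one, at distance $3$. The last one needs the pair with $w$, through $\mathsf N$.
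- In case (i), the pair with $w$ needs $(u,z(k,n+1))$.
- In case (ii), it needs $(u,z(k,n+2))$, by way of $z(k+1,n)$ and $z(k+1,n+1)$. Both timed moves strictly decrease the phase, so their lengths are in $(2,3)$.

Hence $U$ is unfounded, although $u$ is required at every event. This proves Claim 2.

Column $1$ is straight. Suppose that column $k$ is straight. By Claim 2, its labels eventually match vertically, so it is eventually always last or eventually never last. In the second case, $p(k+1,n)$ eventually exists and is non-decreasing by Claim 2. By Claim 1, column $k+1$ is then straight.

Not all columns can be straight. Otherwise, choosing $k(n)$ non-decreasing and tending to infinity slowly enough, the events $z(k(n),n)$ would contradict Claim 1. So, for some $m$, all late rows have exactly $m$ tiles and match vertically. The rows from one late base row up to, but excluding, the next form a rectangle with a white border. ∎

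**Proof of Theorem 5.** Given a tiled rectangle, take the intended signal consisting of one copy followed by one more bottom row, on a timeline long enough to contain it. Omit $g^-$ and $g^+$.

As in the previous proof, a failure of $w$ at an event yields a failure at an event in an earlier column. For the first conjunct, the forward move to a bad event loses a column and the backward move gains none. For the second, $\mathsf N$ gains one column and each $\mathsf M$ loses at least one. So $w$ holds at every event, and the signal is stable. It is finitely variable, because the rules for $f$ and $w$ consult these atoms only at the finitely many events.

Conversely, a stable model of $R_\Theta$ has two base rows. Consider consecutive rows $n$ and $n+1$, and suppose that $p(k,n)=p(k,n+1)$, as is the case for $k=1$.

If the label of $z(k,n+1)$ were bad for that of $z(k,n)$, then $(w,z(k,n))$ would need itself through two moves of length $3$. It would form an unfounded singleton. So the labels match, and either both events are last or neither is.

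Suppose that neither is last and that the next phases differ. Write $\{i,i'\}=\{n,n+1\}$ with $p(k+1,i')<p(k+1,i)$. Then $(w,z(k,i))$ needs itself through $\mathsf N\mathsf M\mathsf M$, along

$$z(k,i),\quad z(k+1,i),\quad z(k+1,i'),\quad z(k,i).$$

This again contradicts Lemma 1. By induction on $k$, consecutive rows have equal length and match vertically. The rows from one base row up to, but excluding, the next form a rectangle with a white border. ∎
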